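\documentclass[12pt,titlepage]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Nonparametric Cointegration without Recurrence\\ via Neural Network Sieves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nonparametric regression on an integrated series works because the series keeps returning to the same values. With three or more stochastic trends it no longer does, and the literature has had to impose parametric, additive or index restrictions. This article shows that neural network sieves can do without recurrence. For a $d$-dimensional Gaussian random walk and a regression function with a finite first Fourier moment, we prove that the minimax mean squared error along the path has the exact order $(d\log(en/d)/n)^{1/3}$, uniformly over $3\le d\le n$, and that a network fitted by least squares attains it. In fixed dimension the same estimator keeps this rate under endogenous and serially correlated errors, without instruments. In contrast, every linear smoother is inconsistent, which covers kernel, local polynomial and series regression. On the smaller class generated by ordinary ReLU networks the optimal exponent is $3/7$. Finally, a recursion of CAViaR type forecasts the Value-at-Risk one step ahead with a conditional coverage error of optimal order.
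\\[10mm]
{\bf Keywords:} Cointegration, Neural Networks, Sieve Estimation, Minimax Rates, Transience, Value-at-Risk
\end{abstract}

\section{Introduction}

Prices, exchange rates and many other financial series contain stochastic trends, and there is often little reason to expect the long-run relations between them to be linear. For a single integrated regressor such a relation can be estimated without specifying its form. \cite{kmt} developed kernel estimation for null recurrent regressors, \cite{wp} discovered that it tolerates endogeneity, and \cite{duffy} obtained uniform rates. These results depend on the regressor revisiting each neighbourhood infinitely often. A random walk in three or more dimensions is transient, so a local average never collects more than a few observations. Models with several integrated regressors have therefore been parametric \citep{pp}, additive \citep{schienle} or of single-index form \citep{dgt}.

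For stationary data, Artificial Neural Networks (ANNs) are a standard answer to the sparsity of observations in high dimensions. \cite{barron} showed that they approximate functions with a finite first Fourier moment at a rate that does not deteriorate with the dimension. \cite{cw} and \cite{crs} turned this into a theory of sieve estimation for mixing series. For independent data on a cube, \cite{my} recently showed that the minimax mean squared error on this class is $n^{-(d+2)/(2d+2)}$ up to logarithms. \cite{ratz} used the same class to ask when a network should be preferred to a kernel estimator in financial applications, and applied a partially linear ReLU sieve to the Value-at-Risk (VaR). His theory assumes stationary regressors with compact support, and he names the behaviour of ANNs under cointegration as an open question.

The stationary theory does not suggest a positive answer. A model of cointegration has to contain the linear relations, so its regression functions reach the size $\sqrt n$ along the sample. The usual bound for a network with constrained weights is $n^{-1/2}$ times the size of its units, up to a logarithm, and this does not tend to zero. In addition, the equilibrium error of a cointegrating relation is usually correlated with the increments of the regressors.

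We show that the network nevertheless converges, and we find the best possible rate. For a Gaussian random walk the minimax mean squared error is of order
$$
\Big(\frac{d\log(en/d)}{n}\Big)^{1/3},\qquad 3\le d\le n ,
$$
with constants that depend on neither $d$ nor $n$. The exponent is the same in all these dimensions, and uniform consistency is possible precisely when $d=o(n)$. For fixed $d$ the network keeps the rate under endogeneity, whereas no linear smoother is consistent even with exogenous regressors. Under cointegration, the choice between a network and a kernel thus decides whether the estimate converges at all. We know of no earlier minimax theory for cointegrating regression with transient regressors that is free of additive or index restrictions.

Section \ref{sec:formal} describes the estimator, states the convergence results and makes the comparison with kernel methods. Section \ref{sec:var} moves from fitting to forecasting and constructs a rate-optimal VaR recursion. Section \ref{sec:conc} concludes. The theorems are proved in the Appendix.

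\section{Formalization of the Model}\label{sec:formal}

We observe
\begin{equation}\label{eq:model}
y_t=\phi(x_t)+u_t,\qquad t=1,\dots,n,
\end{equation}
where $x_t\in\R^d$, $x_0=0$ and $n\ge3$. The Euclidean norm is $|\cdot|$, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. We identify a function with its values at $x_1,\dots,x_n$ and write
$$
\langle f,g\rangle_n=\frac1n\sum_{t=1}^n f(x_t)g(x_t),\qquad \|f\|_n^2=\langle f,f\rangle_n .
$$
An estimator is any measurable function of the data with values in $\R^n$. Integrated regressors have no stationary law, so the loss is measured along the path, by $\|\hat\phi-\phi\|_n^2$. This is also the mean squared distance between the residuals and the equilibrium errors $u_t$. Out-of-sample loss is the subject of Section \ref{sec:var}.

\subsection{The Form of the Network}

\begin{definition}[Networks with a weight budget]
For an activation function $G$ and $V>0$, let $\Psi_G(V)$ be the set of functions
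\begin{equation}\label{eq:net}
f(x)=\beta_0+x^\top\zeta+\sum_{j=1}^{r}\beta_j\,G(x^\top\gamma_j+b_j),\qquad |\zeta|+\sum_{j=1}^r|\beta_j|\,|\gamma_j|\le V,
\end{equation}
with any number $r$ of hidden units. Its closure under uniform convergence on compacta is $\overline\Psi_G(V)$.
\end{definition}

\begin{definition}[Fourier class]
$\cP(V)$ is the set of functions
$$
\phi(x)=\beta_0+x^\top\zeta+\int\big[\cos(\omega^\top x+b)-\cos b\big]\,Q(d\omega,db),\qquad |\zeta|+\int|\omega|\,dQ\le V,
$$
where $Q$ is a nonnegative measure on $\R^d\times[0,2\pi]$.
\end{definition}

This is the class of \cite{barron}, taken on all of $\R^d$. It contains linear cointegration and allows interactions of every order. Its nonlinear part need not be bounded and need not vanish at infinity.

We use two activation functions, $\relu(z)=z_+$ and the triangular wave $\Lambda(z)=\operatorname{dist}(z,2\pi\mathbb Z)$. On a bounded interval $\Lambda$ is a finite combination of ReLUs. On the range of the data, a $\Lambda$-network is therefore a ReLU network with one hidden layer and tied weights, in which each group of tied units is charged to the budget once. The identities
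$$
\cos z=-\frac14\int_0^{2\pi}\Lambda(z-b)\cos b\,db,\qquad z_+=\frac z2+\lim_{\rho\downarrow0}\frac{\Lambda(\rho z)}{2\rho},
$$
together with $\int_0^{2\pi}|\cos b|\,db=4$, give
\begin{equation}\label{eq:incl}
\cP(V)\cup\overline\Psi_{\relu}(V)\subset\overline\Psi_\Lambda(V).
\end{equation}

\subsection{Sieve Estimation with Integrated Regressors}

Given a sieve $\Psi\subset\overline\Psi_\Lambda(V)$, the \emph{sieve estimator} is any measurable $\hat\phi\in\Psi$ with
\begin{equation}\label{eq:lse}
\|y-\hat\phi\|_n^2\le\inf_{f\in\Psi}\|y-f\|_n^2+\frac1n .
\end{equation}
The budget $V$ is the only tuning parameter. For $\Psi=\Psi_G(V)$, Carath\'eodory's theorem shows that $n+1$ hidden units always suffice. We place the following conditions on the data.

\begin{assumption}[Trends and equilibrium errors]\label{ass:main}
The processes $x_t$ and $u_t$ are adapted to a filtration $(\F_t)$, and there is a constant $K$ such that for all $0\le s<t\le n$:
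\begin{enumerate}
\item[(i)] $\|x_t-x_s\|_{L^4}\le K\sqrt{d(t-s)}$;
\item[(ii)] $u_t=m_t+\tilde u_{t-1}-\tilde u_t$, where $(m_t)$ is a martingale difference sequence, $(\tilde u_t)$ is adapted, and both have $L^4$ norms at most $K$;
\item[(iii)] $\big\|\E[u_t\mid x_t,\F_s]\big\|_{L^4}\le K/\sqrt{t-s}$.
\end{enumerate}
\end{assumption}

Condition (iii) takes the place of exogeneity. It says that a long increment of the regressor reveals little about the most recent error. Here are three standard settings that it covers.

\emph{Predictive regression.} Let $x_t$ be $\F_{t-1}$-measurable and satisfy (i), and let $u_t$ be a martingale difference with bounded fourth moments. Then the left side of (iii) is zero. The regressors may be any mixture of stationary, nearly integrated and integrated series.

\emph{Endogenous random walk.} Let $(\Delta x_t,\varepsilon_t)$ be i.i.d.\ and centred with four moments, with arbitrary dependence between the two components. Let $u_t=\sum_{j\ge0}a_j^\top\varepsilon_{t-j}$ with $\sum(1+j)|a_j|<\infty$. Then (i) holds, and (ii) is the Beveridge--Nelson decomposition \citep{ps}. Given $(x_t,\F_s)$, the vectors $\varepsilon_{s+1},\dots,\varepsilon_t$ are exchangeable. Each therefore has the same conditional mean as their average, whose $L^4$ norm is $O((t-s)^{-1/2})$. The older innovations contribute $O((t-s)^{-1})$, and (iii) follows.

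\emph{Gaussian triangular system.} Let $\Delta x_t=\sum_j A_j\varepsilon_{t-j}$ and $u_t=\sum_j a_j^\top\varepsilon_{t-j}$ with i.i.d.\ standard normal $\varepsilon_t$. Suppose that $\sum(1+j)(\|A_j\|+|a_j|)<\infty$ and that $\sum A_j$ has rank $d$. Conditions (i) and (ii) hold as before. Given $\F_s$, the covariance of $x_t$ and $u_t$ is $\sum_{j<t-s}(A_0+\dots+A_j)a_j$, which is bounded, while the variance of $x_t$ is at least $c(t-s)I$ for large $t-s$. The Gaussian regression formula gives (iii).

\subsection{Rates of Convergence}

\begin{theorem}[Convergence under endogeneity]\label{th:upper}
Under Assumption \ref{ass:main}, for every $\phi$ and every sieve $\Psi\subset\overline\Psi_\Lambda(V)$,
$$
\E\|\hat\phi-\phi\|_n^2\le4\,\E\inf_{f\in\Psi}\|f-\phi\|_n^2+C(1+V)\Big(\frac{d^2\log n}{n}\Big)^{1/3},
$$
where $C$ depends only on $K$. The first term vanishes if $\Psi=\Psi_\Lambda(V)$ and $\phi\in\overline\Psi_\Lambda(V)$, and in particular if $\Psi=\Psi_\Lambda(V)$ and $\phi\in\cP(V)$.
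\end{theorem}

Thus the finding of \cite{wp}, that nonparametric cointegration needs no instruments, has a counterpart in every dimension. The exponent comes from the following tradeoff. Over $\ell$ periods a unit of the network moves by about $\sqrt\ell$. Fitting one free level for each block of $\ell$ periods costs $1/\ell$. What remains is an $\ell_1$-constrained regression on variables of size $\sqrt\ell$, which costs about $\sqrt{\ell\log n/n}$. The blocks appear only in the proof, in Appendix \ref{ap:upper}. Removing a low-dimensional part before bounding an $\ell_1$ problem is an idea found in \cite{makovoz} and \cite{dhl}. Here that part must also absorb the endogeneity.

For lower bounds we use the \emph{Gaussian model}, in which the $\Delta x_t$ are i.i.d.\ $N(0,I_d)$ and the $u_t$ are i.i.d.\ $N(0,1)$ and independent of the regressors. It satisfies Assumption \ref{ass:main}. Our main result determines the minimax risk in this model, including the logarithm and the dependence on the dimension.

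\begin{theorem}[Minimax rate]\label{th:minimax}
For each $V>0$ there are constants $c,C>0$, depending only on $V$, such that the following holds in the Gaussian model for all $3\le d\le n$. Let $\cC$ be $\cP(V)$ or $\overline\Psi_\Lambda(V)$, and let $\hat\phi$ be the sieve estimator over $\Psi_\Lambda(V)$. Then
$$
c\Big(\frac{d\log(en/d)}n\Big)^{1/3}\le\inf_{\tilde\phi}\sup_{\phi\in\cC}\E\|\tilde\phi-\phi\|_n^2\le\sup_{\phi\in\cC}\E\|\hat\phi-\phi\|_n^2\le C\Big(\frac{d\log(en/d)}n\Big)^{1/3},
$$
where the infimum is over all estimators. The lower bound remains valid if each squared error is truncated at $1$ and the class is restricted to $|\phi(0)|\le V$.
\end{theorem}

The proof is in Appendices \ref{ap:gauss} and \ref{ap:lower}. In particular, the rate in Theorem \ref{th:upper} is sharp for every fixed $d\ge3$, so endogeneity does not change the order of the risk.

\subsection{The Choice of the Activation Function}

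On an unbounded domain the activation function changes the problem. An ordinary ReLU network with a fixed budget can bend only by a finite total amount. It can describe threshold cointegration with many unknown thresholds and directions, but not a nonlinearity that recurs at every level of the regressors. This smaller class is learned faster (proof in Appendix \ref{ap:relu}).

\begin{theorem}[Rate for ordinary ReLU sieves]\label{th:relu}
Fix $d\ge3$ and $V>0$. Let $\cC=\overline\Psi_{\relu}(V)$ and let $\hat\phi$ be the sieve estimator over $\Psi_{\relu}(V)$. In the Gaussian model, with $c,C>0$ depending only on $d$ and $V$,
$$
c\,n^{-3/7}\le\inf_{\tilde\phi}\sup_{\phi\in\cC}\E\|\tilde\phi-\phi\|_n^2\le\sup_{\phi\in\cC}\E\|\hat\phi-\phi\|_n^2\le C\,n^{-3/7}\log n .
$$
\end{theorem}

\subsection{Comparison to Kernel Estimation}

A \emph{linear smoother} has fitted values $Sy$, where the $n\times n$ matrix $S$ is any measurable function of $x_1,\dots,x_n$. Nadaraya--Watson, local polynomial, nearest neighbour, series and kernel ridge regression all have this form, provided that their tuning does not use the responses.

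\begin{theorem}[Inconsistency of linear smoothers]\label{th:linear}
In the Gaussian model with $d\ge3$, every linear smoother satisfies, for every $n$,
$$
\sup_{\phi\in\cP(V)}\E\|Sy-\phi\|_n^2\ge\frac{V^2}{2+13V^2}.
$$
Moreover, for any sequence of linear smoothers and Lebesgue-almost every $\omega\in\R^d$, the risk fails to converge to zero at one or both of the fixed functions $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$.
\end{theorem}

The proof in Appendix \ref{ap:linear} uses the classical fact that a linear rule responds only to the second moments of a prior \citep{dlm}. On bounded domains, linear methods are known to converge more slowly than networks \citep{pn}. Here they do not converge, although each of the functions in the second statement is estimated by the network at the rate $(\log n/n)^{1/3}$ once $V\ge|\omega|$.

\section{Nonparametric VaR with Integrated Risk Factors}\label{sec:var}

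A transient regressor keeps entering new territory, so a good fit does not by itself guarantee a good forecast. We now show that forecasting is possible at the same rate, also for quantiles. Let $y_t$ be the value of a portfolio and let $x_t$ collect the levels of the risk factors known at time $t-1$. If $\phi(x_t)$ is the conditional $\alpha$-quantile of $y_t$, the one-period VaR is $y_{t-1}-\phi(x_t)$.

\begin{assumption}[Quantile cointegration]\label{ass:var}
In \eqref{eq:model}, $y_t$ is adapted, $x_t$ is $\F_{t-1}$-measurable and satisfies Assumption \ref{ass:main}(i), and $\E[u_t^4\mid\F_{t-1}]\le K^4$. The distribution function $F_t(z)=\Pp(u_t\le z\mid\F_{t-1})$ satisfies
$$
K^{-1}\min(|z|,1)\le|F_t(z)-\alpha|\le K|z|\qquad\text{for all }z\in\R .
$$
\end{assumption}

Within these bounds, the scale and shape of the error distribution may depend on the past in any way.

\subsection{A Semiparametric CAViaR Recursion}

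Put $\eta=(\log n/n)^{1/3}$, $U=K+V+1$ and $A=4K(U+1)$. For a sequence $(a_t)_{t\ge0}$, define its exponential smoother by $\bar a_1=a_0$ and $\bar a_{t+1}=(1-\eta)\bar a_t+\eta a_t$. We set $y_0=0$. Let $g_1,\dots,g_M$ be the finite set of normalized network units in Lemma \ref{lem:dict}. Let $z_{jt}$ be $g_j(x_t)$ minus the time-$t$ smoother of the sequence $(g_j(x_s))_{s\ge0}$. Starting from $\mu_1=0$ and $p_{j1}=1/M$, compute
\begin{equation}\label{eq:rec}
\begin{aligned}
\hat q_t&=\mu_t+V\sum_{j=1}^Mp_{jt}z_{jt},\qquad H_t=\mathbf 1\{y_t\le\hat q_t\}-\alpha,\\
p_{j,t+1}&=\frac{p_{jt}\exp(-\eta^2H_tz_{jt})}{\sum_i p_{it}\exp(-\eta^2H_tz_{it})},\\
\mu_{t+1}&=(1-\eta)\mu_t+\eta(\hat q_t-AH_t),\quad\text{clipped to }[\bar y_{t+1}-U,\ \bar y_{t+1}+U].
\end{aligned}
\end{equation}
The forecast $\hat q_t$ uses only information available at $t-1$. Its level $\mu_t$ reacts to exceedances as in the adaptive CAViaR model of \cite{em}. Its output weights follow the exponentiated gradient rule of \cite{kw}. The division of labour between an exponential smoother and a network resembles the hybrid with which \cite{smyl} won the M4 competition.

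\subsection{Conditional Coverage}

\begin{theorem}[Optimal VaR forecasts]\label{th:var}
Suppose that Assumption \ref{ass:var} holds, $\phi\in\overline\Psi_\Lambda(V)$ and $|\phi(0)|\le V$. With $\Delta_t=\hat q_t-\phi(x_t)$,
$$
\frac1n\sum_{t=1}^n\E\min(\Delta_t^2,|\Delta_t|)+\frac1n\sum_{t=1}^n\E\big(\Pp(y_t\le\hat q_t\mid\F_{t-1})-\alpha\big)^2\le C\Big(\frac{\log n}n\Big)^{1/3},
$$
where $C$ depends only on $d,K,V$. For fixed $d\ge3$, no forecasting rule achieves a smaller order for either term uniformly over $\{\phi\in\cP(V):|\phi(0)|\le V\}$, even with a Gaussian random walk and Gaussian errors.
\end{theorem}

The proof is in Appendix \ref{ap:var}. The second term concerns coverage given the entire past, which is a stronger requirement than having the right total number of exceedances.

\section{Conclusion}\label{sec:conc}

Three stochastic trends are enough to defeat every linear smoother, but they do not prevent nonparametric estimation. A network with a weight budget recovers a cointegrating relation in the Fourier class at the minimax rate, tolerates endogeneity, and has a recursive version that delivers VaR forecasts of optimal order.

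Several questions remain. Our guarantees are averages along the path and do not provide pointwise inference. The budget $V$ is taken as known. We have not addressed computation: \eqref{eq:lse} is a global optimization, and \eqref{eq:rec} carries $n^{O(d)}$ weights. Finally, a logarithm separates the two bounds in Theorem \ref{th:relu}, and the sharp dependence on $d$ has been established only for the Gaussian model.

\section{Appendix}

The constants $c,C$ may change from line to line. For an integer $1\le\ell\le n$, \emph{blocks of length $\ell$} means a partition of $\{1,\dots,n\}$ into intervals $B_i=\{t_{i-1}+1,\dots,t_i\}$, with $t_0=0$ and $\ell\le|B_i|\le2\ell$. There are at most $n/\ell$ of them. We write $f_{[i]}$ for the average of $f(x_t)$ over $B_i$, and $X$ for the $n\times d$ matrix with rows $x_t^\top$.

\subsection{Preliminary Results}

Define the sets of profiles and of units by
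\begin{gather*}
\cH=\Big\{z\mapsto\frac{\Lambda(\rho z+b)-\Lambda(b)}\rho:\rho>0,\ b\in[0,2\pi]\Big\}\cup\{z\mapsto\pm z\},\\
\cA=\{x\mapsto\chi(w^\top x):\chi\in\cH,\ |w|=1\}.
\end{gather*}
All of them are $1$-Lipschitz and vanish at zero. Also $\cA=-\cA$, because $\Lambda(z+\pi)=\pi-\Lambda(z)$. Hence for $f\in\overline\Psi_\Lambda(V)$, the function $(f-f(0))/V$ is a pointwise limit of convex combinations of units. The same holds for $\overline\Psi_{\relu}(V)$ and the \emph{ReLU units}, whose profiles are $\pm((z+b)_+-b_+)$, $b\in\R$, and $\pm z$.

\begin{lemma}[A finite set of units]\label{lem:dict}
There is a set $\cH_n\subset\cH$ with at most $n^C$ elements such that every $\chi\in\cH$ has a $\chi'\in\cH_n$ with $|\chi(z)-\chi'(z)|\le2(1+z^2)/n^4$ for all $z$. There are $g_1,\dots,g_M\in\cA$, with $\log M\le Cd\log n$, such that every $g\in\cA$ has a $g_j$ with
$$
|g(x)-g_j(x)|\le3(1+|x|^2)/n^4\qquad\text{for all }x .
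$$
Here $C$ is absolute. Both statements also hold for the ReLU units.
\end{lemma}

\begin{proof}
Put $R=n^4$ and consider the profiles on $[-R,R]$. If $\rho\ge4\pi R$, then $|\chi|\le1/(4R)$. If $1/R\le\rho\le4\pi R$, then $\chi(z)$ is $CR^2$-Lipschitz in $(\rho,b)$. In the remaining cases $\chi$ has at most one kink, so it equals $\pm(|z-a|-|a|)$ for some $|a|\le R$, and this is $2$-Lipschitz in $a$. Grids for these parameters split $\cH$ into at most $R^C$ sets of uniform diameter at most $1/R$ on $[-R,R]$. Choose one member of each. For ReLU profiles a grid for $b\in[-R,R]$ suffices. For $|z|>R$ we have $|\chi(z)-\chi'(z)|\le2|z|\le2z^2/R$. For the second statement, combine $\cH_n$ with a $1/R$-net of the unit sphere, which needs at most $(3R)^d$ points.
\end{proof}

\begin{lemma}[Splitting the error]\label{lem:basic}
Let $v\in\R^n$ be any random vector with $\sum_t(u_t-v_t)=0$, and put $D(f)=\sum_t(u_t-v_t)f(x_t)$. The estimator \eqref{eq:lse} satisfies
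$$
\|\hat\phi-\phi\|_n^2\le4\inf_{f\in\Psi}\|f-\phi\|_n^2+6\|v\|_n^2+\frac{8V}n\sup_{g\in\cA}|D(g)|+\frac2n .
$$
If $\Psi=\Psi_{\relu}(V)$, the supremum may be taken over the ReLU units.
\end{lemma}

\begin{proof}
For $f\in\Psi$, \eqref{eq:lse} gives $\|\hat\phi-\phi\|_n^2\le\|f-\phi\|_n^2+2\langle u,\hat\phi-f\rangle_n+1/n$. Since $D$ is linear and vanishes on constants, $|D(\hat\phi-f)|\le2V\sup_g|D(g)|$. Furthermore
$$
2\langle v,\hat\phi-f\rangle_n\le\tfrac12\|\hat\phi-\phi\|_n^2+\|f-\phi\|_n^2+3\|v\|_n^2 .
$$
Insert these bounds and rearrange.
\end{proof}

We also need Nemirovski's inequality for martingale differences $Z_i\in\R^M$:
\begin{equation}\label{eq:nem}
\E\max_{j\le M}\Big(\sum_iZ_{ij}\Big)^2\le C\log(2M)\sum_i\E\max_{j\le M}Z_{ij}^2 .
\end{equation}
It follows by summing the bound $|a+z|_p^2\le|a|_p^2+z^\top\nabla|a|_p^2+(p-1)|z|_p^2$ for the $\ell_p$ norm \citep{dgvw}, with $p=2+\log M$.

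\subsection{Proof of Theorem \ref{th:upper}}\label{ap:upper}

If $d^2\log n>n$, apply Lemma \ref{lem:basic} with $v=u$. Otherwise use blocks of length $\ell=\lfloor(n/(d^2\log n))^{1/3}\rfloor$. For $t\in B_i$ define
$$
i^*=i-2,\quad c_t=\E[u_t\mid x_t,\F_{t_{i-2}}]\quad\text{if }i\ge3,\qquad\qquad i^*=i,\quad c_t=0\quad\text{if }i\le2 .
$$
By (iii), $\|c_t\|_{L^4}\le K/\sqrt\ell$. For $t\in B_j$ set
$$
v_t=c_t+\frac1{|B_j|}\sum_{i:\,i^*=j}\ \sum_{s\in B_i}(u_s-c_s).
$$
By (ii), $\|\sum_{s\in B_i}u_s\|_{L^2}\le C\sqrt\ell$, and at most two indices $i$ have $i^*=j$. Hence $\E v_t^2\le C/\ell$. With this choice of $v$,
$$
D(g)=\sum_iD_i(g),\qquad D_i(g)=\sum_{t\in B_i}(u_t-c_t)\big(g(x_t)-g_{[i^*]}\big).
$$
In particular $D(1)=0$, as Lemma \ref{lem:basic} requires.

Fix $i$ and write $h_t=g(x_t)-g_{[i^*]}$ for $t_{i-1}\le t\le t_i$. Units are $1$-Lipschitz, so (i) gives
\begin{equation}\label{eq:env}
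\Big\|\sup_{g\in\cA}|h_t|\Big\|_{L^4}\le C\sqrt{d\ell},\qquad\Big\|\sup_{g\in\cA}|h_t-h_{t-1}|\Big\|_{L^4}\le K\sqrt d .
\end{equation}
For $i\le2$ this yields $\E\sup_g|D_i(g)|\le C\ell\sqrt{d\ell}\le C\sqrt{nd\ell}$. For $i\ge3$, condition (ii) and summation by parts give
\begin{gather*}
D_i(g)=\sum_{t\in B_i}m_th_{t-1}+R_i(g),\\
R_i(g)=\sum_{t\in B_i}\big[(m_t+\tilde u_{t-1})(h_t-h_{t-1})-c_th_t\big]+\tilde u_{t_{i-1}}h_{t_{i-1}}-\tilde u_{t_i}h_{t_i}.
\end{gather*}
The terms $m_th_{t-1}$ are martingale differences, and by \eqref{eq:env},
$$
\E\sup_g(m_th_{t-1})^2\le Cd\ell,\qquad\E\sup_gR_i(g)^2\le Cd\ell^2 .
$$
Now $h_t$ is measurable with respect to $(x_t,\F_{t_{i-2}})$. The definition of $c_t$ therefore gives $\E[D_i(g)\mid\F_{t_{i-2}}]=0$, and so $\E[R_i(g)\mid\F_{t_{i-2}}]=0$. Since $R_i(g)$ is $\F_{t_i}$-measurable, the $R_i(g)$ with even $i$ form a martingale difference sequence, and so do those with odd $i$. Applying \eqref{eq:nem} to the three martingales and the units of Lemma \ref{lem:dict}, we obtain
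$$
\E\max_{j\le M}|D(g_j)|\le C\sqrt{d\log n}\,\sqrt{nd\ell}.
$$
Passing from these units to all of $\cA$ adds at most $3n^{-4}\sum_t\E[|u_t-v_t|(1+|x_t|^2)]\le C$. Lemma \ref{lem:basic} now bounds the risk by the approximation term plus $C(1/\ell+Vd\sqrt{\ell\log n/n})$. The choice of $\ell$ gives the stated bound, and the last sentence of the theorem follows from \eqref{eq:incl}. \qed

\subsection{Proof of Theorem \ref{th:minimax}: Upper Bound}\label{ap:gauss}

Write $L=d\log(en/d)$ and note that $\max(d,\log n)\le L\le n$. For blocks of any length $\ell$, let $X_\ell$ be the matrix with rows $(x_t-x_{t_{i-1}})^\top$, $t\in B_i$. Then $X_\ell=P\,\Xi$, where $\Xi$ is an $n\times d$ standard Gaussian matrix and $P$ forms partial sums within blocks. The Frobenius and operator norms satisfy $\|P\|_F^2\le2n\ell$ and $\|P\|\le2\ell$. Chevet's inequality $\E\|P\Xi\|\le\|P\|_F+\sqrt d\,\|P\|$ \citep{gordon} and the Gaussian Poincar\'e inequality give
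\begin{equation}\label{eq:chevet}
(\E\|X_\ell\|^2)^{1/2}\le C(\sqrt{n\ell}+\ell\sqrt d).
\end{equation}

We first use this to bound the singular values $\sigma_1\ge\dots\ge\sigma_d$ of $X$. For $\ell=\lceil n/j\rceil$ there are at most $j$ blocks. Since $x_0=0$, the matrix $X-X_\ell$ has rank at most $j-1$. Thus $\E\sigma_j\le\E\|X_\ell\|\le Cn\sqrt d/j$ for $j\le d$.

The set $\{Xw/\sqrt n:|w|=1\}$ lies in an ellipsoid with semi-axes $\sigma_j/\sqrt n$. By comparison of volumes it contains an $\epsilon$-net of size $N\le\prod_{j\le d}C(1+\sigma_j/(\epsilon\sqrt n))$. For $\epsilon=d/n$, Jensen's inequality and $d^d/d!\le e^d$ give
$$
\E\log N\le\sum_{j=1}^d\log\Big(C\Big(\frac nd\Big)^{3/2}\frac dj\Big)\le CL .
$$
Combine the directions in this net with the profiles in $\cH_n$. This produces a set $\cA_X\subset\cA$, depending only on $X$, with $\E\log|\cA_X|\le CL$. Every unit is within $\epsilon+2(1+\max_t|x_t|^2)/n^4$ of $\cA_X$ in the norm $\|\cdot\|_n$.

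Now take $\ell=\lfloor(n/L)^{1/3}\rfloor$, so that $d\ell\le n$. Let $v_t$ be the average of $u$ over the block containing $t$. Then $\E\|v\|_n^2\le1/\ell$ and $\|u-v\|_n\le\|u\|_n$. Given $X$, for $g=\chi(w^\top\cdot)$, the variable $D(g)$ is centred Gaussian with variance
$$
\sum_i\sum_{t\in B_i}(g(x_t)-g_{[i]})^2\le\sum_i\sum_{t\in B_i}(g(x_t)-g(x_{t_{i-1}}))^2\le|X_\ell w|^2\le\|X_\ell\|^2 .
$$
The Gaussian maximal inequality, the Cauchy--Schwarz inequality and \eqref{eq:chevet} give $\E\max_{g\in\cA_X}|D(g)|\le C\sqrt{n\ell L}$. Since $|D(f)|\le n\|u\|_n\|f\|_n$, passing to all of $\cA$ adds at most $Cd$. Lemma \ref{lem:basic} bounds the risk by $C(1/\ell+V\sqrt{\ell L/n})\le C(1+V)(L/n)^{1/3}$. \qed

\subsection{Proof of Theorem \ref{th:minimax}: Lower Bound}\label{ap:lower}

The path enters through its empirical characteristic function $\nu(\omega)=n^{-1}\sum_te^{\mathrm i\omega^\top x_t}$. Put $\tau(\omega)=\E|\nu(\omega)|^2$.

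\begin{lemma}\label{lem:cf}
In the Gaussian model, for $\omega\ne0$ and $\lambda\ge0$,
$$
\tau(\omega)\le\min\Big\{1,\ \frac1n\Big(1+\frac4{|\omega|^2}\Big)\Big\},\qquad\E\cosh(\lambda|\nu(\omega)|)\le e^{\lambda^2\tau(\omega)/2}.
$$
\end{lemma}

\begin{proof}
With $\kappa=e^{-|\omega|^2/2}$ we have $\tau(\omega)=n^{-2}\sum_{s,t}\kappa^{|s-t|}\le n^{-1}(1+\kappa)/(1-\kappa)$, which gives the first bound. Next, $\E|\nu|^{2p}$ is the average of $\E\exp(\mathrm i\omega^\top\sum_j\pm x_{s_j})$ over all $(s_1,\dots,s_{2p})$. Order the times as $s_{(1)}\le\dots\le s_{(2p)}$. The increment of $x$ between $s_{(2j-1)}$ and $s_{(2j)}$ is multiplied by a sum of an odd number of signs, hence by a nonzero integer. The expectation is therefore at most $\prod_j\kappa^{s_{(2j)}-s_{(2j-1)}}$. This is at most the sum, over all pairings of $\{1,\dots,2p\}$, of $\prod_{\{a,b\}}\kappa^{|s_a-s_b|}$. Averaging gives $\E|\nu|^{2p}\le(2p-1)!!\,\tau^p$. Now sum the series of $\cosh$.
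\end{proof}

\begin{lemma}[From a prior to the minimax risk]\label{lem:prior}
Let $0<a\le1/20$. Let $\theta$ be a random function, independent of $(X,u)$, with $\E\theta(x)^4\le3$ for all $x$. Suppose that every estimator based on $X$ and $y_t=a\theta(x_t)+u_t$ has $\E\|\hat\theta-\theta\|_n^2\ge1/2$. Suppose also that a function $\phi_\theta$, determined by $\theta$, belongs to $\cC$ and agrees with $a\theta$ at $x_1,\dots,x_n$ with probability at least $1-1/4000$. Then every estimator $\tilde\phi$ satisfies
$$
\mathcal R:=\sup_{\phi\in\cC}\frac1n\sum_t\E\min\{1,(\tilde\phi(x_t)-\phi(x_t))^2\}\ge a^2/4 .
$$
\end{lemma}

\begin{proof}
Apply $\tilde\phi$ to the data generated by $a\theta$, and let $\hat\theta_t$ be $\tilde\phi(x_t)/a$ clipped to $[-10,10]$. The terms with $|\theta(x_t)|>10$ contribute at most $4\E\theta(x_t)^4/100\le0.12$ to $\E\|\hat\theta-\theta\|_n^2$. The other terms are at most $400$, so off the event in the lemma they contribute at most $0.1$. On that event the data coincide with those generated by $\phi_\theta\in\cC$. Since $400a^2\le1$, these terms then contribute at most $\mathcal R/a^2$. Thus $1/2\le0.22+\mathcal R/a^2$.
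\end{proof}

We now construct the prior. Recall $L=d\log(en/d)$ and set
$$
\rho=(L/n)^{1/6}\le1,\qquad k=n\rho^2,\qquad r=\lceil k/L\rceil,\qquad\lambda=c_1L,\qquad a=a_0\rho ,
$$
with small constants $c_1,a_0$ chosen below. Since $k/L=\rho^{-4}\ge1$, we have $r\le2\rho^{-4}$ and $c_1k\le r\lambda\le2c_1k$. Let
$$
\theta=\frac1{\sqrt r}\sum_{j=1}^r\varphi_j,\qquad\varphi_j(x)=\sqrt2\cos(\omega_j^\top x+b_j),
$$
where $\omega_j\sim N(0,\rho^2I_d/d)$ and $b_j\sim\mathrm{Unif}[0,2\pi]$ are all independent. Then $\E\theta(x)^2=1$ and $\E\theta(x)^4\le3$. Define
$$
T(X)=\E\big[\cosh(2\lambda|\nu(\omega_1)|)\mid X\big].
$$

\medskip\noindent\emph{Step 1. There are absolute constants $c_0,C_0$ such that $\log\E T(X)\le C_0\lambda^2/k$ whenever $c_1\le c_0$.}

Write $|\omega_1|^2=\rho^2W$. The variable $dW$ is chi-squared with $d$ degrees of freedom, so the Chernoff bound gives $\Pp(W\le w)\le(ew)^{d/2}$. Put $B=8\lambda^2/k$ and $Z=\min(B/W,2\lambda)$. Lemma \ref{lem:cf}, together with $|\nu|\le1$ and $k\le n$, gives $\E T(X)\le e^{B/4}\,\E e^Z$.

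Let $N=en/d$, so that $B=8c_1^2d\log N\,(e\log N/N)^{2/3}$. If $W\le N^{-1/3}$, then $Z\le2\lambda\le6c_1d\log(1/W)$. If $W>N^{-1/3}$, then $Z\le BN^{1/3}\le Cc_1^2d$, because $(\log N)^{5/3}N^{-1/3}$ is bounded. For $c_0$ small we therefore have $Z\le(d/12)\log(1/W)$ on the event $\{W\le e^{-11}\}$. On that event,
$$
e^Z-1\le Ze^Z\le BW^{-1-d/12}\le BW^{-5d/12}.
$$
The last inequality is where $d\ge3$ is used. Splitting into the events $e^{-j-1}<W\le e^{-j}$,
$$
\E\big[W^{-5d/12};\,W\le e^{-11}\big]\le\sum_{j\ge11}e^{5d(j+1)/12}e^{(1-j)d/2}=\sum_{j\ge11}e^{(11-j)d/12}\le5 .
$$
Hence $\E e^Z\le\exp(e^{11}B)+5B\le\exp((e^{11}+5)B)$, which proves the step.

\medskip\noindent\emph{Step 2. For every fixed wave $\varphi=\sqrt2\cos(\omega^\top\cdot+b)$, we have $\E[e^{\lambda\langle\varphi,\varphi_1\rangle_n}\mid X]\le T(X)$.}

Given $X$, the variable $\langle\varphi,\varphi_1\rangle_n$ is symmetric, and its absolute value is at most $|\nu(\omega-\omega_1)|+|\nu(\omega+\omega_1)|$. By convexity of $\cosh$ and symmetry of $\omega_1$, the expectation is at most $\E[\cosh(2\lambda|\nu(\omega+\omega_1)|)\mid X]$. Each power $|\nu(\omega)|^{2p}$ is a combination of terms $e^{\mathrm i\omega^\top z}$ with nonnegative coefficients, and
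$$
\big|\E e^{\mathrm i(\omega+\omega_1)^\top z}\big|=e^{-\rho^2|z|^2/(2d)}=\E e^{\mathrm i\omega_1^\top z}.
$$
So every even conditional moment of $|\nu(\omega+\omega_1)|$ is largest at $\omega=0$, and the step follows.

\medskip\noindent\emph{Step 3. The Bayes risk for $\theta$ is at least $1/2$.}

Let $\Phi=(\varphi_1,\dots,\varphi_r)$. Let $\Phi'$ be drawn from the posterior given $(X,y)$, conditionally independently of $\Phi$, and let $\theta'$ be the corresponding function. The Bayes risk equals $1-\E\langle\theta,\theta'\rangle_n$. We bound this overlap one wave at a time, in the manner of the individual-sample information bounds of \cite{bzv}. Write
$$
\langle\theta,\theta'\rangle_n=\frac1r\sum_{j=1}^rY_j,\qquad Y_j=\sum_{i=1}^r\langle\varphi_j,\varphi_i'\rangle_n .
$$
Work conditionally on $X$, and denote mutual information by $I_X$. The marginal law of $\Phi'$ is the prior. By Step 2, the expectation of $e^{\lambda Y_j}$ under the product of the marginal laws of $\varphi_j$ and $\Phi'$ is thus at most $T(X)^r$. The Donsker--Varadhan inequality $\E_Pf\le\mathrm{KL}(P\|P')+\log\E_{P'}e^f$ gives
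$$
\lambda\,\E[Y_j\mid X]\le I_X(\varphi_j;\Phi')+r\log T(X).
$$
Independence of the $\varphi_j$ and data processing give $\sum_jI_X(\varphi_j;\Phi')\le I_X(\Phi;y)$. This is at most the expected divergence of $N(a\theta,I_n)$ from $N(0,I_n)$, which is $na^2/2=a_0^2k/2$. By Jensen's inequality and Step 1,
$$
\E\langle\theta,\theta'\rangle_n\le\frac{a_0^2k}{2r\lambda}+\frac{C_0r\lambda}k\le\frac{a_0^2}{2c_1}+2C_0c_1 .
$$
Choose $c_1=\min(c_0,1/(8C_0))$ and $a_0^2\le c_1/2$. The right side is then at most $1/2$.

\medskip\noindent\emph{Step 4. Conclusion.}

We have $a\theta\in\cP(V')$ with $V'=a\sqrt{2/r}\sum_j|\omega_j|$, and $\E V'\le a_0\rho^2\sqrt{2r}\le2a_0$. Also $\E|a\theta(0)|\le a_0$. With probability at least $1-3a_0/V$, the function $a\theta$ therefore belongs to $\{\phi\in\cP(V):|\phi(0)|\le V\}$. For $a_0$ small in terms of $V$ alone, Lemma \ref{lem:prior} gives the lower bound $a_0^2(L/n)^{1/3}/4$ for the truncated loss over this class. By \eqref{eq:incl}, all the stated lower bounds follow. \qed

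\subsection{Proof of Theorem \ref{th:linear}}\label{ap:linear}

For a symmetric probability measure $\pi$ on $\R^d$, put $J(\pi)=\iint\tau(\omega-\omega')\,\pi(d\omega)\pi(d\omega')$.

\begin{lemma}\label{lem:lin}
In the Gaussian model let $\phi=a\theta$, where $\theta$ is centred, independent of $(X,u)$, and has covariance $\E\theta(x)\theta(x')=\int e^{\mathrm i\omega^\top(x-x')}\pi(d\omega)$. Every linear smoother satisfies
$$
\E\|Sy-\phi\|_n^2\ge\frac{a^2}{1+na^2J(\pi)} .
$$
\end{lemma}

\begin{proof}
Given $X$, let $\Sigma$ be the covariance matrix of $(\phi(x_t))_t$, with eigenvalues $s_j$. Then $\tr\Sigma=na^2$ and $\tr\Sigma^2=n^2a^4\iint|\nu(\omega-\omega')|^2\pi(d\omega)\pi(d\omega')$. The best matrix is $S=\Sigma(I+\Sigma)^{-1}$. By the Cauchy--Schwarz inequality its conditional risk is
$$
\frac1n\sum_j\frac{s_j}{1+s_j}\ge\frac{(\tr\Sigma)^2}{n(\tr\Sigma+\tr\Sigma^2)} .
$$
Take expectations and apply Jensen's inequality.
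\end{proof}

Let $\pi$ be uniform on the unit ball. Take $\phi=V\cos(\omega^\top\cdot+b)$, with $\omega\sim\pi$ and $b$ uniform. Then $\phi\in\cP(V)$, and Lemma \ref{lem:lin} applies with $a^2=V^2/2$. For independent $\omega,\omega'\sim\pi$ and $\epsilon\le1$ we have $\Pp(|\omega-\omega'|\le\epsilon)\le\epsilon^3$, so $\E|\omega-\omega'|^{-2}\le3$. Lemma \ref{lem:cf} gives $nJ(\pi)\le13$, and the first claim follows.

For the second claim, let $\mathcal R_n(\omega)$ be the average of the risks at $\cos(\omega^\top x)$ and $\sin(\omega^\top x)$. The risk of a linear smoother is a quadratic form in $\phi$ plus a constant. Hence $\mathcal R_n$ is even in $\omega$ and equals the average over $b$ of the risk at $\cos(\omega^\top x+b)$. Suppose that $\mathcal R_n\to0$ on a set of positive measure. By Egorov's theorem the convergence is uniform on a bounded symmetric set of positive measure. Let $\pi$ be uniform on that set. Since $|\omega|^{-2}$ is locally integrable for $d\ge3$, the sequence $nJ(\pi)$ is bounded. By Lemma \ref{lem:lin}, $\int\mathcal R_n\,d\pi$ stays bounded away from zero, which is a contradiction. \qed

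\subsection{Proof of Theorem \ref{th:relu}}\label{ap:relu}

Constants may now depend on $d$ and $V$.

\medskip\noindent\emph{Upper bound.} Use blocks of length $\ell=\lceil n^{3/7}/\log n\rceil$. Let $\Pi$ be the orthogonal projection of $\R^n$ onto the sequences that are affine in $x_t$ on each block, and put $v=\Pi u$. Then $\sum_t(u_t-v_t)=0$ and $\E\|v\|_n^2\le(d+1)/\ell$. Given $X$, $D(g)$ is centred Gaussian with variance $n\|g-\Pi g\|_n^2$.

Put $h=C_1\sqrt{\ell\log n}$ with $C_1$ large. With probability at least $1-n^{-10}$, we have $|x_t-x_{t_{i-1}}|\le h$ for all $i$ and all $t\in B_i$. On this event a ReLU unit with parameters $(w,b)$ is affine on $B_i$ unless $|w^\top x_{t_{i-1}}+b|\le h$. Let $N(w,b)$ count these exceptional blocks. Each contributes at most $2\ell h^2$ to the variance.

From any starting point, the Gaussian density bound shows that the expected number of exceptional blocks is at most
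$$
1+\sum_{j\le n/\ell}\frac{Ch}{\sqrt{j\ell}}\le N_0:=\Big\lceil C\sqrt{n\log n/\ell}\Big\rceil .
$$
Markov's inequality and the strong Markov property give $\Pp(N(w,b)\ge2jN_0)\le2^{-j}$ for every integer $j\ge1$. With probability at least $1-n^{-10}$ we thus have $N(w,b)\le CN_0\log n$ for all the ReLU units of Lemma \ref{lem:dict}. Their conditional variances are then at most $Cn^{1/2}\ell^{3/2}(\log n)^{5/2}$. The two exceptional events contribute a bounded amount to the expectation, since $\|\sup_g|D(g)|\|_{L^2}\le Cn^{3/2}$. So does the discretization. Therefore $\E\sup_g|D(g)|\le Cn^{1/4}\ell^{3/4}(\log n)^{7/4}$, and Lemma \ref{lem:basic} bounds the risk by
$$
C\big(1/\ell+(\ell/n)^{3/4}(\log n)^{7/4}\big)\le Cn^{-3/7}\log n .
$$

\medskip\noindent\emph{Lower bound.} Put $\rho=n^{-3/14}$, $k=n\rho^2=n^{4/7}$, $r=\lceil\sqrt k\rceil$ and $a=a_0\rho$. For unit vectors $w_1,\dots,w_r$, let $\pi_j$ be uniform on $\{sw_j:\rho\le|s|\le2\rho\}$, and let $\pi=r^{-1}\sum_j\pi_j$. By Lemma \ref{lem:cf},
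$$
\iint\tau(\omega-\omega')\,d\pi_j\,d\pi_j\le\frac1n+\frac C\rho\int_\R\min\Big(1,\frac4{ns^2}\Big)ds\le\frac C{\sqrt k}.
$$
Now let the $w_j$ be independent and uniform on the sphere. Draws from $\pi_i$ and $\pi_j$ with $i\ne j$ are then independent, with densities at most $C\rho^{-d}$ on the ball of radius $2\rho$. Since $d\ge3$, the corresponding term has expectation at most $C/(n\rho^2)=C/k$. So $\E J(\pi)\le C/(r\sqrt k)+C/k$, and we can fix directions with $J(\pi)\le C/k$.

Let $\psi_1,\dots,\psi_r$ be independent centred stationary Gaussian processes on $\R$, with variance one and spectral measure uniform on $\{\rho\le|s|\le2\rho\}$. Their paths are smooth, with $\E|\psi_j'(z)|\le2\rho$ and $\E|\psi_j''(z)|\le4\rho^2$. The field $\theta(x)=r^{-1/2}\sum_j\psi_j(w_j^\top x)$ is Gaussian with spectral measure $\pi$, so its Bayes estimator is a linear smoother. By Lemma \ref{lem:lin}, the Bayes risk for $\theta$ is at least $1/(1+Ca_0^2)$, which exceeds $1/2$ for small $a_0$.

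Take $R=R_0\sqrt n$, with $R_0\ge1$ so large that $\Pp(\max_t|x_t|>R)\le1/8000$. On $[-R,R]$, Taylor's formula reads
$$
\psi_j(z)=\psi_j(-R)+\psi_j'(-R)(z+R)+\int_{-R}^R\psi_j''(b)(z-b)_+\,db .
$$
Define $\phi_\theta$ by substituting the right side for $\psi_j$ in $a\theta$. Then $\phi_\theta\in\overline\Psi_{\relu}(V')$, where
$$
\E V'\le a\sqrt r\,(2\rho+8R\rho^2)\le Ca_0R_0\rho^2k^{3/4}=Ca_0R_0 .
$$
For small $a_0$ we have $\Pp(V'>V)\le1/8000$. Lemma \ref{lem:prior} gives the lower bound $a_0^2n^{-3/7}/4$. \qed

\subsection{Proof of Theorem \ref{th:var}}\label{ap:var}

Constants may depend on $d,K,V$. Put $u_0=-\phi(0)$ and let $\bar\phi_t$ be the smoother of $(\phi(x_s))_{s\ge0}$, so that $\bar y_t=\bar\phi_t+\bar u_t$. The smoother is an average $\bar a_t=\sum_{0\le s<t}w_{ts}a_s$, with $\sum_sw_{ts}(t-s)\le1/\eta$ and $\sum_{s\ge1}w_{ts}^2\le\eta$. Split the forecast error as
$$
\Delta_t=\xi_t+b_t,\qquad\xi_t=\mu_t-\bar\phi_t,\qquad b_t=V\sum_jp_{jt}z_{jt}-(\phi(x_t)-\bar\phi_t).
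$$
With $Z_t=\sum_sw_{ts}|x_t-x_s|$, the Lipschitz property gives $|z_{jt}|\le Z_t$ and $|b_t|\le2VZ_t$. Condition (i) gives $\|Z_t\|_{L^4}\le C\eta^{-1/2}$.

\medskip\noindent\emph{Step 1. The network weights.} By Lemma \ref{lem:dict} and compactness of the simplex, there is a probability vector $p^*$ with
$$
\Big|\phi(x)-\phi(0)-V\sum_jp_j^*g_j(x)\Big|\le3V(1+|x|^2)/n^4\qquad\text{for all }x .
$$
Hence $b_t$ differs from $V\sum_j(p_{jt}-p_j^*)z_{jt}$ by at most $Cn^{-3}$ in $L^1$. Hoeffding's lemma gives
$$
\log\sum_jp_{jt}e^{-\eta^2H_tz_{jt}}\le-\eta^2H_t\sum_jp_{jt}z_{jt}+\frac{\eta^4Z_t^2}2 .
$$
Summed over $t$, the left side equals $\log\big(M^{-1}\sum_j\exp(-\eta^2\sum_tH_tz_{jt})\big)$. This is at least $-\log M-\eta^2\sum_tH_t\sum_jp_j^*z_{jt}$. Since $\log M\le C\log n=Cn\eta^3$, we obtain
\begin{equation}\label{eq:hedge}
\E\sum_tH_tb_t\le V\Big(\frac{\log M}{\eta^2}+\frac{\eta^2}2\sum_t\E Z_t^2\Big)+\frac C{n^2}\le Cn\eta .
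\end{equation}

\medskip\noindent\emph{Step 2. The clipping.} The distance from $\bar\phi_t$ to the clipping interval is $\delta_t=(|\bar u_t|-U)_+$. Put $N_t=\sum_{s\ge1}w_{ts}(u_s-\E[u_s\mid\F_{s-1}])$. Then $|\bar u_t|\le V+K+|N_t|$, so $\delta_t\le(|N_t|-1)_+$. Burkholder's inequality gives $\E N_t^4\le C\eta^2$. Since $|\mu_t-\bar y_t|\le U$, it follows that
\begin{equation}\label{eq:mom}
\E\delta_t^p\le C\eta^2\quad(0<p\le4),\qquad|\xi_t|\le2U+\delta_t,\qquad\|\Delta_t\|_{L^4}\le C\eta^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 3. The level.} Before clipping, the updated level differs from $\bar\phi_{t+1}$ by $\xi_t+\eta(b_t-AH_t)$. Clipping either does not increase this distance or makes it equal to $\delta_{t+1}$. Thus $\xi_{t+1}^2\le(\xi_t+\eta(b_t-AH_t))^2+\delta_{t+1}^2$, which implies
\begin{equation}\label{eq:level}
AH_t\xi_t\le\frac{\xi_t^2-\xi_{t+1}^2}{2\eta}+\xi_tb_t+\eta b_t^2+\eta A^2+\frac{\delta_{t+1}^2}{2\eta}.
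\end{equation}
Write $\psi_t=\min(\Delta_t^2,|\Delta_t|)$. Then
$$
\xi_tb_t=\xi_t\Delta_t-\xi_t^2\le\min\big(\Delta_t^2/4,\ |\xi_t||\Delta_t|\big)\le2U\psi_t+\delta_t|\Delta_t| .
$$
Distinguishing $|\Delta_t|\le1/\eta$ from $|\Delta_t|>1/\eta$, we also have
$$
\eta b_t^2\le2\eta\Delta_t^2+2\eta\xi_t^2\le2\psi_t+2\eta^3\Delta_t^4+2\eta\xi_t^2 .
$$
By \eqref{eq:mom}, each of $\eta^3\Delta_t^4$, $\eta\xi_t^2$ and $\delta_{t+1}^2/\eta$ has expectation at most $C\eta$. H\"older's inequality gives $\E\,\delta_t|\Delta_t|\le(\E\delta_t^{4/3})^{3/4}\|\Delta_t\|_{L^4}\le C\eta$ as well. Sum \eqref{eq:level} over $t$, add $A$ times \eqref{eq:hedge}, and use $\xi_1^2/\eta\le V^2/\eta\le Cn\eta$. This yields
$$
A\sum_t\E H_t\Delta_t\le(2U+2)\sum_t\E\psi_t+Cn\eta .
$$
Put $\Gamma_t=\E[H_t\Delta_t\mid\F_{t-1}]=(F_t(\Delta_t)-\alpha)\Delta_t$. Assumption \ref{ass:var} gives $\psi_t\le K\Gamma_t$ and $(F_t(\Delta_t)-\alpha)^2\le K\Gamma_t$. Since $(2U+2)K=A/2$, we conclude that $\sum_t\E\Gamma_t\le Cn\eta$. The upper bound follows, because $F_t(\Delta_t)=\Pp(y_t\le\hat q_t\mid\F_{t-1})$.

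\medskip\noindent\emph{Step 4. Optimality.} Take the Gaussian model, shift the errors by a known constant so that their $\alpha$-quantile is zero, and let $\F_{t-1}=\sigma(x_1,\dots,x_t,u_1,\dots,u_{t-1})$. Assumption \ref{ass:var} holds with $K$ depending on $\alpha$. Both losses in the theorem are at least a constant times $\min(\Delta_t^2,1)$. Any sequence of forecasts is an estimator of $(\phi(x_t))_{t\le n}$, so the last statement of Theorem \ref{th:minimax} gives the lower bound. \qed

\end{document}
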